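\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ks}{\kappa^*}
\newcommand{\kss}{\kappa^{*2}}
\newcommand{\tm}{t_{\max}}

\begin{document}

\begin{flushleft}
{\Large\textbf{Benefit and harm of an earlier vaccine in SIR epidemics with rational social distancing}}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}

A vaccine that comes sooner protects more people, but its prospect also changes how they behave while they wait. We ask whether an earlier vaccine can make an epidemic worse, in an SIR game with quadratic distancing costs and a perfect vaccine that arrives at a random time. For arrival times described by hazard rates, we prove that it cannot if the hazard rate of the earlier schedule is always at least the largest value that the hazard rate of the later schedule has taken so far. In all Nash equilibria and for all parameters, the earlier schedule then gives no more infections by any date, no higher peak and no lower utility. The condition is also necessary if the comparison of peaks is to hold for every disease and every further fixed delay of the later schedule. In particular, fixed delays never lower the peak exactly when the hazard rate is non-decreasing, and in that case the equilibrium is unique. Arriving no later in every scenario is not enough. For large basic reproduction number $R_0$ and high infection cost, advancing one of two possible arrival dates can raise the expected attack rate from arbitrarily near $0$ to arbitrarily near $1$. At high infection cost, a strict increase is possible for every $R_0\ge4$.

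\section*{Introduction}

When contact rates are fixed, vaccines in an SIR epidemic \cite{KM} are best used as early as possible; see \cite{Almeida} for a proof that includes age structure. People who can foresee a vaccine do not keep their contact rates fixed. They weigh the cost of social distancing against the chance of still being uninfected when it comes, and their choices form a mean-field game \cite{Reluga2010,RelugaGalvani,Makris}. Pessimism about escaping infection can make such individuals less careful, an effect known as fatalism \cite{Kremer,Auld}.

Schnyder, Molina, Yamamoto and Turner \cite{Schnyder2023} formulated this game for a general distribution of the vaccination time. They solved it numerically for known dates and for a family of gamma distributions, and found that an earlier expected date leaves more people uninfected and lowers the peak. Phelan and Toda \cite{Phelan} report similar numerical trends for deaths and welfare. Equilibria with several possible dates are computed in \cite{Doebeli}. For a central planner, a later vaccine can call for either more or less distancing \cite{Iverson}. The closest exact results known to us concern simpler games. One has no vaccine, and distancing costs that are paid in all compartments \cite{Schnyder2025}. The other has no recovery, a known date and threshold-linear costs. There Olson and Reluga \cite{Olson} construct the unique equilibrium and find that its burden grows with the waiting time. They describe uniqueness in more general epidemic games as unresolved.

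These studies do not tell us whether the benefit of an earlier vaccine is a property of the game or of the distributions that were tried. Two things stand in the way of a direct argument. Distancing postpones an epidemic, possibly into a period in which the vaccine looks more remote. Also, the equilibrium equations run both forwards and backwards in time, so the comparison theorems for initial value problems do not apply.

Here we show that the answer depends on the sense in which the vaccine is earlier. We identify an ordering of hazard rates under which an earlier vaccine never does harm (Theorem~\ref{thm:main}). This proves the two trends of \cite{Schnyder2023} just mentioned, for all parameter values, and gives uniqueness of the equilibrium for every non-decreasing hazard rate. Whenever the ordering fails, the comparison of peaks is reversed for some disease and some fixed delay of the later schedule (Theorem~\ref{thm:converse}). We then show that speeding up one of two vaccine candidates can increase expected infections when infection is costly. The increase can be almost the whole population if $R_0$ is very large (Theorem~\ref{thm:paradox}), and an increase can already occur at $R_0=4$ (Theorem~\ref{thm:four}).

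We keep the idealisations of \cite{Schnyder2023}: individuals are identical, immunity is permanent, and a perfect vaccine reaches everyone at once. We first recall the game and derive an inequality between two of its equilibria, and then apply it. Background on the equilibrium equations and two asymptotic calculations are in the Supporting Information (SI).

\section*{Methods}

\subsection*{Epidemic dynamics}

Time is measured in mean infectious periods. Until vaccination, the susceptible, infected and recovered fractions obey
\begin{equation}
\dot s=-ksi,\qquad \dot i=ksi-i,\qquad \dot r=i,
\end{equation}
with $i(0)=i_0\in(0,1)$, $s(0)=1-i_0$ and $r(0)=0$. The population behaviour $k(t)$ lies in $[0,\ks]$, where $\ks=R_0>1$.

The vaccination time $T\in(0,\infty]$ has survival function $\bar C(t)=\Prob(T>t)$, and we put $\tm=\sup\{t:\bar C(t)>0\}$. As in \cite{Schnyder2023}, all trajectories are conditional on the vaccine not having arrived. They are defined for $t<\tm$, and $s$ extends to $\tm$ by continuity. The \emph{peak} and the \emph{expected attack rate} are
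\begin{equation}
\hat\imath=\sup_{t<\tm}i(t),\qquad N=1-\E\,s(T).
\end{equation}

\subsection*{Individual decision-making and Nash equilibrium}

An individual chooses a measurable behaviour $\kappa(t)\in[0,\ks]$. Their probabilities of being susceptible and infected start from $s(0)$ and $i_0$, and satisfy $\dot\psi_s=-\kappa\psi_si$ and $\dot\psi_i=\kappa\psi_si-\psi_i$. Their utility is
\begin{equation}\label{eq:U}
\tilde U=-\E\left[\int_0^T\left(\alpha\psi_i+\beta\psi_s(\kappa-\ks)^2\right)\dd t+\alpha\psi_i(T)\right],
\qquad \alpha,\beta>0 .
\end{equation}
The behaviour $k$ is a Nash equilibrium if $\kappa=k$ maximises $\tilde U$. This is the game of \cite{Schnyder2023} without economic discounting, and with contact rates explicitly kept non-negative.

It is convenient to write
\[
S=\ks s,\qquad I=\ks i,\qquad K=\frac{k}{\ks},\qquad
t_L=\frac{\alpha}{\beta\kss},\qquad a=\frac{t_L}{2}.
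\]
Complete isolation for a time $t_L$ costs as much as one infection. For $z\ge0$ let
\[
g(z)=\min_{0\le\xi\le1}\left[\xi z+\tfrac12(1-\xi)^2\right].
\]
The unique minimiser is $g'(z)=(1-z)^+$, and $0\le g(z)\le\min(z,\frac12)$. In SI section A we show that equilibria exist for every distribution of $T$, and that they are exactly the solutions of
\begin{gather}
\dot S=-KSI,\qquad \dot I=(KS-1)I,\qquad K=(1-vI)^+,\label{eq:forward}\\
\bar C(t)\,[a-v(t)]=\int_t^{\tm}\bar C\,g(vI)\dd t',\qquad 0\le v\le a.\label{eq:backward}
\end{gather}
Here $g(vI)=\frac12(1-K^2)$, and $v$ is the rescaled value of being susceptible rather than infected. In the notation of \cite{Schnyder2023} it is $(v_s-v_i)/(2\beta\kss\bar C)$. The equilibrium utility is
\begin{equation}\label{eq:Ueq}
\tilde U=-\alpha i_0-2\beta\kss(1-i_0)\,[a-v(0)].
\end{equation}
Since $\int I\dd t\le\ks$, Eq.~\eqref{eq:backward} also gives
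\begin{equation}\label{eq:terminal}
0\le a-v(t)\le a\int_t^{\tm}I\dd t'\longrightarrow0\qquad\text{as }t\uparrow\tm .
\end{equation}

\subsection*{Ordering distributions of vaccination times}

We call $T$ \emph{regular} if $\bar C(t)=\exp(-\int_0^th)$ for $t<\tm$, with a hazard rate $h$ that is right-continuous and locally bounded on $[0,\tm)$. We set $h=\infty$ from $\tm$ onwards. Known dates, gamma distributions of shape at least one, and the case of no vaccine are all regular. For regular $T$ the value $v$ is locally Lipschitz, and almost everywhere
\begin{equation}\label{eq:vdot}
\dot v=g(vI)-h\,(a-v).
\end{equation}
For regular $T_1$ and $T_2$, we call $T_1$ \emph{uniformly earlier} than $T_2$, written $T_1\preceq T_2$, if
\begin{equation}\label{eq:order}
h_1(t)\ge h_2(u)\qquad\text{whenever }0\le u\le t .
\end{equation}
In reliability theory this is the up shifted hazard rate order \cite{Lillo}. It implies $\bar C_1\le\bar C_2$ and $t_{\max,1}\le t_{\max,2}$. If either hazard rate is non-decreasing, it simply says that $h_1\ge h_2$. In particular, $T\preceq T$ holds exactly when $h$ is non-decreasing.

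\subsection*{Comparing two equilibria at different times}

Take any equilibria for $T_1$ and $T_2$, with the same parameters. We observe the first at time $t$ and the second at time $u$, where $0\le u\le t<t_{\max,1}$, and define
\[
\sigma=S_2(u)-S_1(t),\qquad B=\log\frac{I_1(t)}{I_2(u)},\qquad A=v_2(u)-v_1(t),
\]
\[
\omega=\sigma+I_2(u)-I_1(t)=\ks\,[r_1(t)-r_2(u)].
\]
The following lemma limits how much more the second population can value staying uninfected.

\begin{lemma}\label{lem:key}
If $T_1\preceq T_2$, there is no such pair $(t,u)$ at which
\begin{equation}\label{eq:cone}
\sigma\ge0,\qquad\omega\ge0,\qquad A>0,\qquad 2A\sigma\ge(B^+)^2 .
\end{equation}
\end{lemma}

The proof follows the quantity $A\sigma-B^2/2$. Pairing a difference of values with a difference of populations, as in $A\sigma$, is the idea behind the Lasry--Lions uniqueness argument \cite{LasryLions}. Here it needs the correction $-B^2/2$ and a separate clock for each epidemic.

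\begin{proof}
Suppose that \eqref{eq:cone} holds at $(t_0,u_0)$. Quantities with index $1$ are evaluated at $t$, those with index $2$ at $u$, and $g_j=g(v_jI_j)$.

\emph{Step 1: the second clock.} We slow the second clock just enough to keep $\sigma\ge0$, in the manner of Skorokhod reflection. For $t_0\le t<t_{\max,1}$ let
\begin{gather*}
b(t)=\max\{u\in[0,t]:S_2(u)\ge S_1(t)\},\\
u(t)=\min\Big\{u_0+t-t_0,\ \inf_{t_0\le t'\le t}[\,b(t')+t-t'\,]\Big\}.
\end{gather*}
The function $b$ is non-decreasing and $b(t_0)\ge u_0$. Hence $u(t_0)=u_0$, and $u$ is non-decreasing and $1$-Lipschitz. Also $u(t)\le b(t)\le t$, so $\sigma\ge0$. The formula shows that $u$ has right derivative $1$ at $t$ whenever
\begin{equation}\label{eq:free}
S_2(u(t)+\varepsilon)\ge S_1(t+\varepsilon)\qquad\text{for all small }\varepsilon>0,
\end{equation}
and in particular whenever $\sigma>0$.

Along this path $\sigma,B,A,\omega$ are locally Lipschitz, and derivatives below are meant almost everywhere. We have
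\[
\dot\omega=I_1-\dot uI_2\ge I_1-I_2=\sigma-\omega\ge-\omega .
\]
Thus $\omega\ge0$ persists, which means $I_1-I_2\le\sigma$. Consequently $B>0$ implies $\sigma>0$ and $\dot u=1$.

Let $t^*$ be the first zero of $A$, or $t_{\max,1}$ if there is none. Since $A\le a-v_1$, Eq.~\eqref{eq:terminal} shows that in either case
\begin{equation}\label{eq:Azero}
A(t)\to0\qquad\text{as }t\uparrow t^* .
\end{equation}
From now on we work on $[t_0,t^*)$. There $a-v_1>a-v_2\ge0$, so \eqref{eq:order} gives $h_1(a-v_1)\ge\dot u\,h_2(a-v_2)$. By \eqref{eq:vdot},
\begin{equation}\label{eq:Adot}
\dot A\ge\dot u\,g_2-g_1 .
\end{equation}

\emph{Step 2: $\dot A\ge0$ where $B\le0$.} Here $v_2I_2>v_1I_1$, so $K_2\le K_1$ and $g_2\ge g_1$. By \eqref{eq:Adot} the claim holds wherever $\dot u=1$. This covers $\sigma>0$. It also covers $K_1=0$, because then $v_2I_2>1$, so $S_2$ is constant near $u(t)$ and \eqref{eq:free} holds.

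At almost every remaining time we have $\sigma=\dot\sigma=0$ and $K_1>0$, and therefore $\dot uK_2I_2=K_1I_1>0$. Both $K_j$ are then positive, so $g_j=\frac12v_jI_j(1+K_j)$, and
\[
\dot u\,g_2-g_1=\tfrac12K_1I_1\left[v_2\Big(1+\frac1{K_2}\Big)-v_1\Big(1+\frac1{K_1}\Big)\right]\ge0 .
\]

\emph{Step 3: $G=A\sigma-B^2/2$ is non-decreasing where $B>0$.} Fix such a time and join the two states by
\[
S=S_1+x\sigma,\qquad I=I_1e^{-xB},\qquad v=v_1+xA,\qquad 0\le x\le1 .
\]
Put $z=vI$, $K=(1-z)^+$ and
\[
F(x)=\sigma g(z)-AKSI+BKS .
\]
Since $\dot u=1$, Eqs.~\eqref{eq:forward} and \eqref{eq:Adot} give $\dot G\ge F(1)-F(0)$. Where $z\ge1$, $F$ equals the constant $\sigma/2$. Where $z<1$, we use $z'=AI-zB$, $K'=-z'$, $g'=K$ and $z+K=1$ to obtain
\begin{align}
F'&=\sigma K(z'-AI+B)+S\,[AI(z'+KB)-Bz']\notag\\
&=\sigma K^2B+S\left[(z')^2+zKB^2\right].\label{eq:squares}
\end{align}
This is positive. Hence $\dot G\ge0$, and $\dot G>0$ unless $K_1=K_2=0$. Each interval of $\{B>0\}$ begins at $t_0$ or at a zero of $B$, and $G\ge0$ there. So $G\ge0$ wherever $B>0$.

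\emph{Step 4: contradiction.} Suppose first that $B>0$ on some interval $(t',t^*)$. On it $G$ is non-decreasing and $0\le G\le\ks A\to0$, so $G\equiv0$. Step 3 then gives $K_1=K_2=0$, so $B$ is a positive constant. This contradicts $B^2=2A\sigma\to0$.

Otherwise we can choose $t'<t^*$ with $B(t')\le0$, and with $\varepsilon=\int_{t'}^{t^*}I_1\dd t$ so small that $a\ks\varepsilon^2<1$. Let $m>0$ be the supremum of $A$ on $[t',t^*)$. Where $B>0$ we have $I_2<I_1$ and $S_2>S_1$, so
\begin{align*}
\dot B&=K_1S_1-K_2S_2\le\ks(v_2I_2-v_1I_1)^+\le\ks AI_1,\\
\dot A&\ge-(v_1I_1-v_2I_2)^+\ge-a(I_1-I_2)\ge-aI_1B .
\end{align*}
The first line gives $B\le\ks m\varepsilon$ on $[t',t^*)$. The second line, Step 2 and \eqref{eq:Azero} then give $A\le a\ks\varepsilon^2m$ on that interval. This contradicts the definition of $m$.
\end{proof}

\section*{Results}

\subsection*{A uniformly earlier vaccine never does harm}

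\begin{theorem}\label{thm:main}
Let $T_1\preceq T_2$ be regular, and take any equilibria for them, with any common values of $\ks,\alpha,\beta,i_0$. For every $t<t_{\max,1}$ there is a time $u\le t$ with
\begin{equation}\label{eq:main}
r_1(t)=r_2(u),\qquad s_1(t)\ge s_2(u),\qquad i_1(t)\le i_2(u).
\end{equation}
Moreover $s_1(t)\ge s_2(t)$ for all such $t$, and
\[
\hat\imath_1\le\hat\imath_2,\qquad N_1\le N_2,\qquad \tilde U_1\ge\tilde U_2 .
\]
\end{theorem}

In words, the first epidemic reaches each level of recovered cases no sooner than the second, and with no more people currently infected.

\begin{proof}
At $t=u=0$ we have $\sigma=\omega=B=0$. Lemma~\ref{lem:key} gives $v_1(0)\ge v_2(0)$, so $\tilde U_1\ge\tilde U_2$ by \eqref{eq:Ueq}.

We now use a different clock,
\[
u(t)=r_2^{-1}\big(\min\{r_1(t),r_2(t)\}\big)\le t,
\]
on a compact interval $[0,\bar t\,]$ with $\bar t<t_{\max,1}$. There $I_2$ is bounded away from zero, so $u$ is Lipschitz. We have $\omega=\ks[r_1(t)-r_2(t)]^+\ge0$. Where $\omega>0$, the two clocks agree and $\dot\omega=\sigma-\omega$. Almost everywhere else $\dot\omega=0$. Thus $\dot\omega\le\sigma^+$.

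Where $\sigma>0$ we have $B\le(I_1-I_2)/I_2\le\sigma/I_2$, and Lemma~\ref{lem:key} yields
\[
A\le\frac{(B^+)^2}{2\sigma}\le\frac{\sigma}{2I_2^2},
\qquad\text{so}\qquad
K_1-K_2\le\big[AI_2+v_1(I_2-I_1)\big]^+\le\frac{\sigma}{2I_2}+a\omega .
\]
Since $\dot uI_2=I_1-\dot\omega$, it follows that for some constant $c$,
\[
\dot\sigma=K_1S_1I_1-K_2S_2(I_1-\dot\omega)
\le S_1I_1(K_1-K_2)+K_2S_2\,\dot\omega\le c\,(\sigma+\omega).
\]
The function $\sigma^++\omega$ vanishes at $t=0$, so by Gronwall's inequality it vanishes throughout. This is \eqref{eq:main}.

The claims about $s$ and $\hat\imath$ follow because $s_2$ is non-increasing and $u\le t$. Finally, $\bar C_1\le\bar C_2$ gives $\E s_1(T_1)\ge\E s_2(T_1)\ge\E s_2(T_2)$.
\end{proof}

\begin{corollary}\label{cor:unique}
If $T$ is regular with a non-decreasing hazard rate, there is exactly one equilibrium.
\end{corollary}

\begin{proof}
As $T\preceq T$, any two equilibria have the same $v(0)$. They then solve the same initial value problem \eqref{eq:forward}, \eqref{eq:vdot}, whose right-hand side is locally Lipschitz in $(S,I,v)$.
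\end{proof}

Theorem~\ref{thm:main} applies to each of the following changes.
\begin{itemize}
\item A known vaccination date is advanced.
\item In the family $p_n(t)\propto t^ne^{-t/\tau}$ of \cite{Schnyder2023}, one of $\tau$ and $n$ is lowered while the other is fixed. Indeed $1/h(t)=\int_0^\infty(1+x/t)^ne^{-x/\tau}\dd x$ is non-increasing in $t$ and increasing in $\tau$ and $n$. This proves the monotone dependence on the expected vaccination time seen in Fig.~3 of that paper.
\item An independent candidate with any regular arrival time is added to a programme with a non-decreasing hazard rate, and the first to succeed is used.
\item The certainty of no vaccine is replaced by any regular distribution. So hope never raises the peak or the number infected by any date, even if the vaccine then fails to appear.
\end{itemize}
Discounting at rate $\rho$ replaces $\alpha$ by $\alpha/(1+\rho)$ and adds $\rho$ to both hazard rates in \eqref{eq:vdot}; compare \cite{Schnyder2023}. It therefore leaves Theorem~\ref{thm:main} and Corollary~\ref{cor:unique} intact.

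\subsection*{Without the ordering, a delay can lower the peak}

To compare two schedules across diseases, we regard them as given in calendar time. For a disease with recovery rate $\gamma$, the time $T$ then enters the model as $\gamma T$. Condition \eqref{eq:order} survives this rescaling, and it survives replacing $T_2$ by $T_2+\Delta$ for a constant $\Delta\ge0$. It is the weakest condition that orders the peaks in all these situations.

\begin{theorem}\label{thm:converse}
Let $T_1,T_2$ be regular and fix $\ks>1$. If $T_1\preceq T_2$ fails, there are $\Delta\ge0$, $\gamma>0$ and $i_0$ such that, for all sufficiently small $\alpha/\beta$, every equilibrium for $\gamma T_1$ has a strictly higher peak than every equilibrium for $\gamma(T_2+\Delta)$.
\end{theorem}

The proof, in SI section B, places a fast epidemic at a time when the hazard rates are in the wrong order. Taking $T_1=T_2$ in Theorems~\ref{thm:main} and \ref{thm:converse} gives a simple criterion.

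\begin{corollary}
Let $T$ be regular. Postponing it by a fixed time never lowers the peak, whatever the delay and the disease, if and only if its hazard rate is non-decreasing.
\end{corollary}

\subsection*{An earlier vaccine can cause more infections}

We now turn to the expected attack rate, which includes the direct protection given by an early vaccine. The next lemma shows that at large $\ks$ a population holds out if the expected wait stays below $t_L$, and gives up if it faces a certain wait longer than $t_L$.

\begin{lemma}\label{lem:hold}
Let $T$ have any distribution and let $0<\delta<1$. The following hold in every equilibrium.
\begin{enumerate}
\item[(a)] If $\E[T-t\mid T>t]\le(1-\delta)t_L$ for all $t<\tm$, then
$\displaystyle N\le i_0+\frac{2(1+t_L)}{\delta\ks t_L}$.
\item[(b)] If $\bar C$ is constant and positive on $[t_1,t_2)$, and $(1+\delta)t_L\le t_2-t_1<\infty$, then
$\displaystyle s(t_2)\le\frac{t_2+\log(1/i_0)}{\delta\ks t_L}$.
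\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $g\le\frac12$, Eq.~\eqref{eq:backward} gives $v\ge\delta a$. So $K=0$ whenever $i\ge i^*=2/(\delta\ks t_L)$. There are no new infections until $i\le i^*$, and from then on $i$ cannot exceed $i^*$. As $-\dot s=\dot i+i$, we get $s(0)-s(T)\le i^*(1+T)$. Now use $\E T\le t_L$.

(b) By \eqref{eq:backward}, $a\ge a-v(t_1)\ge\frac12\int_{t_1}^{t_2}(1-K)\dd t$. Hence $\int_{t_1}^{t_2}K\dd t\ge\delta t_L$, and
\[
\log\frac1{i_0}\ge\log\frac{i(t_2)}{i_0}=\int_0^{t_2}(KS-1)\dd t\ge\delta t_L\,\ks s(t_2)-t_2 .\qedhere
\]
\end{proof}

Consider a programme with two candidates. The first succeeds with probability $p$, in which case it is delivered at time $\theta_1t_L$. Otherwise the second is delivered at the later time $\theta_2t_L$. We denote this vaccination time by $T(p,\theta_1,\theta_2)$. Lowering $\theta_1$ makes the vaccine earlier in one scenario and leaves the other unchanged.

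\begin{theorem}\label{thm:paradox}
Suppose that $t_L\ge\max\{1,\log(1/i_0)\}$, and let $p=1/\sqrt{\ks}$. In every equilibrium,
\begin{align*}
N&\le i_0+24/\sqrt{\ks}&&\text{for }T(p,\ 1/2,\ 1+p/3),\\
N&\ge 1-15/\sqrt{\ks}&&\text{for the earlier time }T(p,\ p/6,\ 1+p/3).
\end{align*}
\end{theorem}

\begin{proof}
Put $\delta=p/6<1/6$, so that $\theta_2=1+2\delta$ and $1/(\delta\ks)=6p$. We measure waits in units of $t_L$. In the first schedule the expected remaining wait before the first date is at most $1+2\delta-6\delta(\frac12+2\delta)\le1-\delta$. After that date it is at most $\frac12+2\delta\le1-\delta$. Lemma~\ref{lem:hold}(a) gives $N\le i_0+24p$.

In the second schedule the two dates are $1+\delta$ apart. Lemma~\ref{lem:hold}(b) gives $s(\theta_2t_L)\le6p\,(\frac43+1)=14p$. Hence $N\ge1-p-14p$.
\end{proof}

Thus, for small $i_0$ and large $\ks$, accelerating a candidate that will probably fail takes the expected attack rate from almost $0$ to almost $1$. While the slow candidate is pending, it keeps distancing worthwhile. By the time it fails, the second candidate is near enough to wait for. The fast candidate fails while the second is still too far away. Ely and Szydlowski \cite{Ely} describe a related way of sustaining the effort of a single agent.

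Theorem~\ref{thm:paradox} is informative only for very large $\ks$. The effect itself is already present at the value $\ks=4$ used in \cite{Schnyder2023}.

\begin{theorem}\label{thm:four}
Let $\ks\ge4$, $\beta=1$ and $i_0=\alpha^{-3}$. There are $0<p<p'<1$ and $0<2\theta_1<\theta_2$, depending only on $\ks$, such that for all sufficiently large $\alpha$ and in all equilibria:
\begin{enumerate}
\item[(a)] $T(p,\theta_1,\theta_2)$ has a strictly larger expected attack rate than $T(p,2\theta_1,\theta_2)$;
\item[(b)] $T(p',\theta_1,\theta_2)$ has a strictly higher peak than $T(p,\theta_1,\theta_2)$.
\end{enumerate}
\end{theorem}

The proof is in SI section C. The change in (b) amounts to adding an independent candidate at the first date. The extra hope preserves more susceptibles, who feed a higher wave if that date passes without a vaccine.

\section*{Conclusion and discussion}

In the game studied here, an earlier vaccine never does harm if it is uniformly earlier. When one of the two hazard rates is non-decreasing, it is enough to raise the hazard rate. All the distributions examined numerically in \cite{Schnyder2023} have non-decreasing hazard rates, which explains why the attack rate and the peak varied monotonically with the expected date there. Under such a distribution a day without a vaccine is never bad news about the remaining wait, so postponing the epidemic cannot move it into a less hopeful period.

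A programme whose candidates report at separate dates lacks this property. For such a programme, neither the mean arrival time nor a scenario-by-scenario comparison of dates is enough to rank schedules by their infections. One must also consider the wait that remains after a failure, and Lemma~\ref{lem:hold} identifies $t_L$ as the relevant scale at large $R_0$.

Our results have several limits. The harmful effects concern infections and peaks, and we do not claim that utility falls in these examples. Theorem~\ref{thm:four} gives no explicit threshold for $\alpha$, so it does not decide the case $\alpha=400$ of \cite{Schnyder2023}. We have not proved uniqueness for general hazard rates, although every theorem above holds for all equilibria. Finally, the identity \eqref{eq:squares} uses the quadratic form of the distancing cost, and we do not know which other costs satisfy Theorem~\ref{thm:main}.

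\section*{Supporting Information}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\subsection*{A. The equilibrium equations}

\emph{Best response.} Fix the population behaviour and put $\xi=\kappa/\ks$. Since $\int_0^T\psi_i\dd t+\psi_i(T)=i_0+\int_0^T\xi I\psi_s\dd t$, we have $\tilde U=-\alpha i_0-2\beta\kss\mathcal J$, where
\[
\mathcal J=\int_0^{\tm}\bar C\psi_s\left[a\xi I+\tfrac12(1-\xi)^2\right]\dd t .
\]
Consider the equation
\begin{equation}\label{eq:W}
W(t)=\int_t^{\tm}\bar C\,g\big((a-W/\bar C)^+I\big)\dd t' .
\end{equation}
Its integrand is Lipschitz in $W$ with the integrable constant $I$, so Picard iteration gives a unique bounded solution. This solution is non-negative and $\frac12$-Lipschitz. If $W(t)>a\bar C(t)$ at some $t$, then $W$ would stay constant from $t$ onwards, contradicting $W\to0$ at $\tm$. So $v=a-W/\bar C$ is the unique solution of \eqref{eq:backward}. Integrating the derivative of $\psi_sW$ gives
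\[
\mathcal J=(1-i_0)W(0)+\int_0^{\tm}\bar C\psi_s\left[\xi vI+\tfrac12(1-\xi)^2-g(vI)\right]\dd t .
\]
Thus $\xi=(1-vI)^+$ is the unique best response, up to null sets. This proves the characterisation \eqref{eq:forward}--\eqref{eq:Ueq}.

\emph{Uniform decay.} Let $(S,I)$ solve \eqref{eq:forward} for any measurable $v$ with values in $[0,a]$, extended by $v=a$ beyond $\tm$. The function $\ell(t)=\log I(0)+\int_0^t(S-1)\dd t'$ is concave, and
\[
0\le\ell-\log I=\int_0^t(1-K)S\dd t'\le a\kss .
\]
So $\int_0^\infty e^\ell\dd t\le\ks e^{a\kss}$. By concavity this forces $\ell(t_d)\le\ell(0)-1$ at $t_d=3e^{a\kss}/i_0$, and therefore
\begin{equation}\label{eq:decay}
I(t)\le\ks e^{1-t/t_d}\qquad\text{for all }t\ge0 .
\end{equation}

\emph{Existence.} The $\frac12$-Lipschitz functions $W$ on $[0,\tm)$ with $0\le W\le a\bar C$ form a convex set, compact under locally uniform convergence. Given such a $W$, put $v=a-W/\bar C$, solve \eqref{eq:forward}, and then solve \eqref{eq:W}. This maps the set into itself. If $W_n\to W$, then $I_n\to I$ locally uniformly, and in $L^1$ by \eqref{eq:decay}. The solutions of \eqref{eq:W} then converge uniformly by Gronwall's inequality. The Schauder--Tychonoff theorem gives a fixed point, which is an equilibrium.

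\emph{A formula for the value.} Write $g(vI)=\lambda v$ with $0\le\lambda\le I$. For given $\lambda$, Eq.~\eqref{eq:backward} is linear in $\bar Cv$. Fubini's theorem shows that its unique bounded solution is
\begin{equation}\label{eq:rep}
v(t)=a\,\E\left[\exp\Big(-\int_t^T\lambda\dd t'\Big)\;\Big|\;T>t\right]\ge ae^{-\ks}.
\end{equation}
Where $vI\le1$ we have
\begin{equation}\label{eq:lambda}
\lambda=\tfrac12(1+K)I=-\frac{\mathrm d}{\mathrm dt}\log\left(\sqrt S\,e^{(S+I)/2}\right).
\end{equation}
A similar integration, for a different cost and no vaccine, underlies the solution in \cite{Schnyder2025}.

\subsection*{B. Proof of Theorem~\ref{thm:converse}}

Let $(\bar S,\bar I)$ be the epidemic with $K=1$, and let $\hat t$ be its peak time. By continuity, a suitable $i_0\in(0,1-1/\ks)$ gives $\hat t$ any prescribed positive value. As $a\to0$, every equilibrium satisfies $I\to\bar I$ uniformly and in $L^1$ on $[0,\tm)$, by $1-K\le a\ks$ and \eqref{eq:decay}.

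If $t_{\max,1}>t_{\max,2}$, take $\Delta=0$, $\gamma=1$ and $\hat t>t_{\max,2}$. The peaks tend to $\sup_{t<t_{\max,j}}\bar I$, which is strictly larger for $j=1$.

Otherwise there are $u^*\le t^*<t_{\max,1}$ with $h_1(t^*)<h_2(u^*)<\infty$. Put $\Delta=t^*-u^*$ and rename $T_2+\Delta$ as $T_2$. By right-continuity there is an $\eta>0$, with $t^*+2\eta<t_{\max,1}$, such that both hazard rates are bounded on $[t^*,t^*+2\eta]$ and $h_2-h_1$ has a positive lower bound there. For each $\gamma$, choose $i_0$ so that $\hat t=\gamma(t^*+\eta)$.

\emph{The peak to first order in $a$.} Fix $\gamma$ and let $a\to0$. Once $a\ks<1$, Eq.~\eqref{eq:forward} gives
\[
\frac{\mathrm d}{\mathrm dt}(S+I-\log S)=-vI^2 .
\]
The equilibrium peak occurs at a time that tends to $\hat t$. At that time $KS=1$, so $S=1+O(a)$ and $S-\log S=1+O(a^2)$. By \eqref{eq:rep} and \eqref{eq:lambda}, $v_j/a$ tends to
\[
q_j(t)=\frac{\E[\bar S(\gamma T_j)\mid\gamma T_j>t]}{\bar S(t)}
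=1-\frac1{\bar S(t)}\int_t^\infty P_j(t,t')\,\bar S(t')\bar I(t')\dd t',
\]
where $P_j(t,t')=\Prob(\gamma T_j>t'\mid\gamma T_j>t)$. Hence
\[
\ks\hat\imath_j=\ks-\log S(0)-1-a\int_0^{\hat t}q_j\bar I^2\dd t+o(a),
\]
and so
\begin{equation}\label{eq:firstorder}
\lim_{a\to0}\frac{\ks(\hat\imath_1-\hat\imath_2)}{a}
=\int_0^{\hat t}\!\int_t^\infty\big[P_1(t,t')-P_2(t,t')\big]\,
\frac{\bar S(t')}{\bar S(t)}\,\bar I(t)^2\,\bar I(t')\dd t'\dd t .
\end{equation}

\emph{The sign for large $\gamma$.} We have $\bar S(\hat t\,)=1$ and $0<\ks-1-\log\ks\le\bar I(\hat t\,)\le\ks$. The logarithmic derivatives of $\bar S$ and $\bar I$ are bounded by $\ks$ in absolute value. So both functions are bounded below on $|t-\hat t\,|\le1$, uniformly in $\gamma$. Since $(\log\bar I)''=-\bar S\bar I$, it follows that $\bar I(t)\le c'e^{-c|t-\hat t\,|}$, with $c,c'>0$ depending only on $\ks$.

If $t$ and $t'$ both lie within $\gamma\eta$ of $\hat t$, then $P_1\ge P_2$. On the triangle $\hat t-1\le t\le t'\le\hat t$ we even have $P_1-P_2\ge c''(t'-t)/\gamma$ for large $\gamma$, with $c''>0$ independent of $\gamma$. This region therefore contributes at least a positive constant times $1/\gamma$ to \eqref{eq:firstorder}. The remaining region contributes $O(e^{-c\eta\gamma})$. So \eqref{eq:firstorder} is positive for large $\gamma$. \qed

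\subsection*{C. Proof of Theorem~\ref{thm:four}}

At high infection cost the effective reproduction number stays near one, as is familiar from other behavioural models \cite{Farboodi}. We first make this precise for $T(p,\theta_1,\theta_2)$, with $p,\theta_1,\theta_2$ fixed and $\alpha\to\infty$.

\emph{The limit equations.} By \eqref{eq:rep}, $K=0$ whenever $aI\ge e^{\ks}$. Since $aI(0)\to0$, we get $I\le e^{\ks}/a<1$ for large $\alpha$. Between the dates $\dot v=\lambda v$, and at the first date $v$ jumps down. Where $vI\ge1$, the logarithmic derivative of $vI$ is $\lambda-1<0$. Hence $vI\le1$ throughout, and \eqref{eq:lambda} applies.

In the slow time $\theta=t/t_L$, the functions $S+I$ and $t_L^{-1}\log I$ are uniformly Lipschitz on $[0,\theta_2]$. Any sequence of equilibria thus has a subsequence along which they converge uniformly, to $y$ and $L$ say, with $y(0)=\ks$, $L(0)=0$ and $L\le0$. Then $S\to y$ uniformly and $2aI\to-y'$ weakly. By \eqref{eq:rep} and \eqref{eq:lambda}, $v/a\to M/\phi(y)$ uniformly, where
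\[
\phi(y)=\sqrt{y/\ks}\,e^{(y-\ks)/2},\qquad y_j=y(\theta_j),\qquad
M=\begin{cases}p\phi(y_1)+(1-p)\phi(y_2),&\theta<\theta_1,\\ \phi(y_2),&\theta\ge\theta_1.\end{cases}
\]
The equation $\dot I/I=S-1-SvI$ becomes
\[
L'=y-1+\frac{yM}{2\phi(y)}\,y' .
\]
Where $L<0$, the prevalence is exponentially small, so $y'=0$ and $L'=y-1$. Thus $L$ cannot become negative while $y>1$. For as long as $y>1$ we therefore have
\begin{equation}\label{eq:slow}
y'=-2\,(1-1/y)\,\phi(y)/M .
\end{equation}
Solutions of \eqref{eq:slow} do not reach $1$ in finite time, so it holds on all of $[0,\theta_2]$. Define
\[
J(y)=\int_y^{\ks}\frac{x\dd x}{2(x-1)\phi(x)}
=\int_y^{\ks}\frac{x^2}{x^2-1}\,\frac{\phi'(x)}{\phi(x)^2}\dd x,\qquad \Theta=\phi J .
\]
Eq.~\eqref{eq:slow} says that $J(y(\theta))$ has derivative $1/M$. Integrating over the two stages gives
\begin{equation}\label{eq:limit}
\begin{gathered}
[\,p\phi(y_1)+(1-p)\phi(y_2)\,]\,J(y_1)=\theta_1,\\
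\Theta(y_2)+p\,[\phi(y_1)-\phi(y_2)]\,J(y_1)=\theta_2 .
\end{gathered}
\end{equation}

The peak also converges along the subsequence. Indeed $I$ falls whenever it exceeds $(1-1/S)/v$, and for large $\alpha$ this threshold is non-increasing within each stage. That bounds $\sup I$ by the largest of $I(0)$ and the thresholds at the starts of the two stages. The weak convergence of $2aI$ and \eqref{eq:slow} give the matching lower bound. Thus
\begin{equation}\label{eq:peak}
a\ks\hat\imath\longrightarrow
\max\left\{\frac{1-1/\ks}{p\phi(y_1)+(1-p)\phi(y_2)},\ \Big(1-\frac1{y_1}\Big)\frac{\phi(y_1)}{\phi(y_2)}\right\}.
\end{equation}
It now suffices to prove the strict inequalities for all solutions of \eqref{eq:limit}.

\emph{An early first date.} The second form of $J$ gives
\[
1-\phi(y)\le\Theta(y)\le\frac{y^2}{y^2-1}\,[1-\phi(y)],
\qquad\text{while}\qquad
\Theta'=\frac{y+1}{2y}\,\Theta-\frac{y}{2(y-1)} .
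\]
Hence $\Theta'<0$ on $(1,\ks]$. Choose $\theta_2=\Theta(2)$, and put $X=\phi(2)$ and $\mu=-\Theta'(2)$. The same bounds show that
\begin{equation}\label{eq:mu}
X\le\mu\le(1+3X)/4 .
\end{equation}
Let $\theta_1\to0$ with $p$ fixed, and write $\zeta=\theta_1/[X+p(1-X)]$. Every solution of \eqref{eq:limit} has $y_1\to\ks$ and $y_2\to2$. Expanding about these values,
\begin{equation}\label{eq:expand}
y_1=\ks-2(1-1/\ks)\,\zeta+o(\theta_1),\qquad
y_2=2+\frac{p(1-X)}{\mu}\,\zeta+o(\theta_1).
\end{equation}

\emph{Part (a).} The limit of $\ks(1-N)$ is $py_1+(1-p)y_2$. By \eqref{eq:mu} and \eqref{eq:expand}, its coefficient of $\zeta$ is at least
\[
2p\left[(1-p)\,\frac{2(1-X)}{1+3X}-\Big(1-\frac1\ks\Big)\right],
\qquad X=\sqrt{2/\ks}\,e^{1-\ks/2}.
\]
If $4\le\ks\le4.5$, then $X<0.27$, so $2(1-X)/(1+3X)>0.8>1-1/\ks$. If $\ks\ge4.5$, then $X<0.2$, so this fraction exceeds $1$. The coefficient is therefore positive for small $p$. Fix such a $p$. For small $\theta_1$, replacing $\theta_1$ by $2\theta_1$ strictly lowers the limit of $N$.

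\emph{Part (b).} For small $\theta_1$ the second term in \eqref{eq:peak} is the larger, because $X<1$. By \eqref{eq:expand} its logarithm is
\[
\log\frac{1-1/\ks}{X}-\frac{c_1+pc_2}{X+p(1-X)}\,\theta_1+o(\theta_1),
\qquad c_1=1+\frac1{\kss},\quad c_2=\frac{3(1-X)}{4\mu}.
\]
By \eqref{eq:mu}, $c_2X\le\frac34(1-X)<c_1(1-X)$. So the fraction multiplying $\theta_1$ is strictly decreasing in $p$. Any fixed $p'\in(p,1)$ therefore gives a higher limiting peak when $\theta_1$ is small. We choose $\theta_1$ small enough for both parts. \qed

\end{document}
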